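# THE WORST-CASE COST OF TUNING LABEL-BLIND AGENTS IN ONLINE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tuning $m$ hyperparameters of an online reinforcement learning (RL) algorithm can multiply its sample complexity by $\exp(m)$. A recent proof of this fact forbids data sharing and uses a hyperparameter that names the optimal action. We remove both features and determine the cost that remains. The tuner may be any algorithm. The agents being tuned are *label-blind*: renaming the states, or the actions at any state, does not change their performance. Standard tabular algorithms have this property at every hyperparameter setting.

Fix a horizon $H$, and consider finite MDPs of unrestricted size with one binary reward at the end of each episode. We prove that matching the best final policy of $M$ label-blind agents, each given $T$ episodes, costs a worst-case factor of
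$$\widetilde\Theta\big(\min\{M,\;T^{H-1}\}\big)$$
in episodes, for any accuracy $T^{-1/2}\le\epsilon\le1/16$. With general bounded rewards the factor is $\widetilde\Theta(\min\{M,T^{H-1}\epsilon^{-2}\})$. Thus, for binary outcomes, tuning is nearly free at horizon one. From horizon two onward its cost is exponential in $m$ for every tuner, until it reaches a ceiling that a single hyperparameter-free agent attains.

## 1 INTRODUCTION

An algorithm with hyperparameters is a family of algorithms, and an empirical study usually reports its best member. The reported learning curve therefore reflects both what the agent learned from its episodes and what it was told about the environment through the choice of configuration. In supervised learning, a validation set makes this choice cheaply.

In RL the choice matters a great deal (Eimer et al., 2023; Adkins et al., 2024), and each configuration collects different data. Anonymous (2027) showed that hyperparameter optimization (HPO) over $M=\exp(\Theta(m))$ configurations can cost a factor of order $M$, and proposed charging this factor in benchmarks. Their lower bound leaves two doubts. First, the tuner must run the configurations separately, so the bound does not rule out a better algorithm that has no hyperparameters. Second, configuration $\theta$ eventually plays action number $\theta$. A learning rate or an entropy coefficient cannot do this, because it has the same effect however the actions are numbered.

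This leads to our central question:

*If hyperparameters cannot name states or actions, how many episodes does it take to do without tuning?*

Section 3 answers it for every fixed horizon, in the worst case over agents and finite MDPs, up to logarithmic factors. For episodes that end in success or failure, the answer has three parts.

- **At horizon one, tuning buys only logarithmic factors.** This holds for any number of hyperparameters and any distribution of starting states. The hard instance of Anonymous (2027) lies in this class, so its difficulty comes from naming an action.
- **From horizon two, the exponential cost is unavoidable.** For $m$ up to about $(H-1)\log_2T$, there is a label-blind algorithm with $m$ binary hyperparameters whose tuned $T$-episode performance cannot be matched in fewer than $\widetilde\Omega(2^mT)$ episodes. Sharing data or redesigning the algorithm does not help.
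- **The cost then saturates.** One agent with $\widetilde O(T^H)$ episodes matches every label-blind $T$-episode agent to within $T^{-1/2}$. This bound does not depend on the numbers of states, actions or hyperparameters.

Section 4 draws the consequences for evaluation. Proofs are in the appendix.

## 2 RELATED WORK

The closest work is Anonymous (2027), whose bounds are tight for tuners that share no data. Online model selection studies the related question for regret (Agarwal et al., 2017; Marinov & Zimmert, 2021; Dann et al., 2024). Replay methods share data among learners (Li et al., 2011; Mandel et al., 2016; Meng et al., 2026). With $A$ actions, replay of uniformly random episodes costs a factor $A^H$. Parameter-free RL removes particular inputs, such as the state space (Chen et al., 2024).

Competing with a fixed set of policies is agnostic RL (Kearns et al., 1999; Jia et al., 2023; arXiv:2612.24588). Its standard lower bound hides a reward at one leaf of a tree (Krishnamurthy et al., 2016). We use the same device. The additional requirement here is that a label-blind agent must be able to find the leaf quickly.

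Comparing an algorithm with one that knows the instance up to relabeling is an established idea in distribution estimation (Orlitsky & Suresh, 2015) and query complexity (Grossman et al., 2020). It also underlies instance-wise bounds for bandits (Simchowitz et al., 2017; Katz-Samuels & Jamieson, 2020; Zhao et al., 2023). For fixed-budget best-arm identification, a logarithmic price of adaptation is known (Audibert et al., 2010; Carpentier & Locatelli, 2016; Degenne, 2023). These bandit results concern a single state. To our knowledge, the price of matching all label-blind agents in multi-step MDPs has not been determined before.

Our upper bound borrows several tools. At the last step we use a variant of Successive Rejects (Audibert et al., 2010). Gupta & Miescke (1984) proved that keeping the empirical leaders is optimal among symmetric procedures that work in stages. We need this for arbitrary sampling orders, and give a proof using card stacks in the manner of Diaconis & Fulton (1991). We claim no priority for that single-state lemma. Lemma A.4 adapts the direct product argument of Nisan et al. (1999) and Drucker (2012).

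## 3 THE STATISTICAL COST OF TUNING LABEL-BLIND AGENTS

### 3.1 Label-Blind Agents and Their Tuning Cost

An MDP $\mathcal M$ has finite disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$ and actions $[A]=\{1,\dots,A\}$. Its initial state, transitions and rewards may be random. Rewards are nonnegative and sum to at most 1 in each episode. We call $\mathcal M$ **binary-outcome** if its only reward is a Bernoulli variable with mean $\mu(s_H,a_H)$ at step $H$.

An agent knows the state and action sets, plays at most a given number of episodes, and outputs a deterministic policy. Let $V(\mathcal A,\mathcal M)$ be the value of that policy, which is a random variable. A stochastic output policy can be replaced by a deterministic one sampled from it, with the same expected value.

**Definition 3.1 (Label-blind agent).** A *relabeling* permutes the states within each layer and permutes the actions separately at each state. An agent $\mathcal A$ is *label-blind* if relabeling $\mathcal M$ never changes the law of $V(\mathcal A,\mathcal M)$.

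Tabular Q-learning, UCBVI and tabular softmax policy gradient methods are label-blind when they use constant initialization and random tie-breaking. This holds for all step sizes, bonuses, entropy coefficients and trace parameters. Any agent becomes label-blind if it first applies a uniformly random relabeling. We call this *symmetrizing* the agent.

**Definition 3.2 (Matching).** An agent $\mathcal F$ *$(\epsilon,\delta)$-matches* $\mathcal A$ on $\mathcal M$ if
$$\Pr\big(V(\mathcal F,\mathcal M)\ge v-\epsilon\big)\ \ge\ \Pr\big(V(\mathcal A,\mathcal M)\ge v\big)-\delta\qquad\text{for all }v.$$

Every PAC guarantee of $\mathcal A$ on $\mathcal M$ then transfers to $\mathcal F$, with losses $\epsilon$ in accuracy and $\delta$ in confidence.

**Definition 3.3 (Tuning cost).** $\mathrm{Cost}_H(T,M,\epsilon)$ is the least $c\ge1$ with the following property. For all finite state and action sets, and every family of at most $M$ label-blind $T$-episode agents, some agent with at most $cT$ episodes $(\epsilon,1/T)$-matches every member on every MDP of horizon $H$. Restricting to binary-outcome MDPs defines $\mathrm{Cost}^{\rm bin}_H(T,M,\epsilon)$.

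The matching agent is unrestricted. It may read the code of the family, share data among its members, or ignore them altogether.

**Theorem 3.4 (Cost of tuning).** *Fix $H\ge1$. For all sufficiently large $T$, all $M\ge1$ and all $T^{-1/2}\le\epsilon\le1/16$,*
$$\mathrm{Cost}^{\rm bin}_H(T,M,\epsilon)=\widetilde\Theta\big(\min\{M,\,T^{H-1}\}\big),\tag{1}$$
$$\mathrm{Cost}_H(T,M,\epsilon)=\widetilde\Theta\big(\min\{M,\,T^{H-1}\epsilon^{-2}\}\big).\tag{2}$$
*The notation hides constants depending only on $H$ and factors $(\ln T)^{O(H)}$.*

Grid search attains the term $M$. We next explain how to attain the second term, and then why neither can be improved.

### 3.2 A Hyperparameter-Free Agent

**Theorem 3.5 (One agent matches every label-blind agent).** *Let $H,T\ge1$ and $\epsilon,\delta\in(0,1)$. Put $B=\min\{A,T+1\}$ and $\ell=\ln(8HT/(\epsilon\delta))$. Algorithm 1 $(\epsilon,\delta)$-matches every label-blind $T$-episode agent*

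*(a) on every MDP, using $O\big(H^3\ell^3\,TB^{H-1}\epsilon^{-2}\big)$ episodes;*

*(b) on every binary-outcome MDP, using $O\big(H^3\ell^3\,(TB^{H-1}+TB^{H-2}\epsilon^{-2})\big)$ episodes.*

*The constants are absolute, and the second term in (b) is absent when $H=1$.*

The algorithm searches a class of sparse policies. Let $\Pi_k$ be the set of deterministic policies on layers $1,\dots,k$ such that
$$\sum_{s\in\mathcal S_h}(\pi(s)-1)\le T\qquad\text{for every }h\le k.\tag{3}$$
These policies use only actions in $[B]$.

> **Algorithm 1** Hyperparameter-free agent
>
> 1. **Input:** budget $T$, accuracy $\epsilon$, confidence $\delta$.
> 2. Renumber the actions at each state by an independent uniform permutation.
> 3. In case (a), set $k=H$ and go to line 6. In case (b), set $k=H-1$.
> 4. Play a Poisson number of episodes, with the first $H-1$ actions uniform on $[B]$. Each state in $\mathcal S_H$ chooses its actions by its own elimination routine (Appendix A, Step 6).
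> 5. Fix the action at each state in $\mathcal S_H$ to the recommendation of its routine.
> 6. If $k\ge1$, estimate the values of all policies in $\Pi_k$ to within $\epsilon/2$ (Lemma A.2) and select the best. Return the resulting policy.

The proof rests on three observations.

First, untried actions are interchangeable to a label-blind agent. We may therefore assume that it tries them in numerical order, which forces its output to satisfy (3).

Second, $\Pi_k$ can be evaluated with about $T^k/\epsilon^2$ episodes, a factor $T$ fewer than the standard importance sampling bound gives. Action sequences made entirely of large numbers are numerous, but a policy in $\Pi_k$ uses large numbers at only a few states. The two effects cancel.

Third, with binary outcomes one elimination rule does as well at the last step as any tuned rule. The difficulty is to prove this jointly over all states. The tuned agent can steer toward states where its trials went well, and it can profit from states too rare to be visited twice.

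### 3.3 A Lower Bound for Every Tuner

**Theorem 3.6 (Exponential cost without action names).** *Let $H\ge2$ and $m\ge1$. Let $A$ be a multiple of $16m$ with $A\ge2^{\lceil m/(H-1)\rceil}$. There is a class of binary-outcome MDPs with horizon $H$, $A$ actions and deterministic transitions for which the following hold.*

*(a) There are label-blind agents $\mathcal A_\theta$, $\theta\in\{0,1\}^m$, each using $O(HAm^6\ln^2(HA))$ episodes. On each MDP in the class, one of them outputs a policy of value 1 with probability at least $0.9$.*

*(b) Let $\Theta'$ be any family of $N$-episode agents, label-blind or not. Suppose that on each MDP in the class, some member outputs a policy of value above $1/2$ with probability at least $1/2$. Then*
$$|\Theta'|\,(N+1)\ \ge\ 2^{m-1}A.\tag{4}$$

Taking $|\Theta'|=1$ covers every tuner and every hyperparameter-free algorithm.

The agents $\mathcal A_\theta$ rank states by a sum of quantiles of their action values. The hyperparameters are the quantile levels, so they express a preference for safe or risky states. This explains why a second step changes the answer. An action with a binary reward reveals only how good it is. An action that leads to another state reveals a whole distribution of values, and hyperparameters can specify which distribution to prefer.

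A large action set can be exchanged for a longer horizon.

**Corollary 3.7 (Two actions).** *Let $m\ge2$ be a power of two. There is a class of binary-outcome MDPs with two actions, deterministic transitions and horizon $O(m\log m)$ with the following properties. A tuned label-blind algorithm with $m$ binary hyperparameters reaches value 1 with probability at least $0.9$ in $\mathrm{poly}(m)$ episodes. Any single agent that exceeds value $1/2$ with probability at least $1/2$ throughout the class needs at least $2^m$ episodes.*

## 4 CONSEQUENCES FOR HPO-AWARE EVALUATION

Suppose the best configuration in a grid $\Theta$ reaches a target in $T$ episodes. Anonymous (2027) proposes to report the *effective sample complexity* $|\Theta|\times T$.

Theorem 3.6 gives this product a justification that does not depend on how tuning is carried out. For fixed $H$, the family $\{\mathcal A_\theta\}$ attains (4) up to logarithmic factors. On that class of MDPs, a redesign with a smaller grid must need proportionally more episodes, up to the same factors.

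Theorem 3.5 shows when the product overcharges.

**Definition 4.1 (Capped effective sample complexity).** For a label-blind algorithm on binary-outcome tasks of horizon $H$, the capped effective sample complexity is
$$\min\{|\Theta|,\,T^{H-1}\}\times T.$$

Fix $H$ and ignore logarithmic factors. By Theorem 3.4, an agent that is given $T$ can reproduce the tuned result to within $T^{-1/2}$ with this many episodes. No smaller function of $|\Theta|$, $T$ and $H$ has that property. For one-step binary-outcome tasks, it is therefore enough to shuffle the action labels in each run, and no charge for grid size is needed.

## 5 CONCLUSION AND DISCUSSION

We determined the worst-case cost of tuning label-blind agents at every fixed horizon, up to logarithmic factors. The exponential cost survives both unrestricted data sharing and the removal of action names. Online interaction alone does not cause it, since it vanishes in one-step problems with binary rewards. It appears once actions reveal something besides their value, and for binary outcomes it grows until the grid has about $T^{H-1}$ configurations. Appendix E discusses the limits of these results.

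## A PROOF OF THEOREM 3.5

Fix $\mathcal M$ and a label-blind agent $\mathcal A$, padded to use exactly $T$ episodes. The *shuffled MDP* is the random MDP produced by line 2 of Algorithm 1. We distinguish its action *labels* from the underlying actions of $\mathcal M$.

**Step 1: Tuned agents output sparse policies.**

**Lemma A.1.** *There is a $T$-episode agent $\mathcal A'$ that uses only labels in $[B]$ and outputs a policy in $\Pi_H$, and whose output value on the shuffled MDP has the law of $V(\mathcal A,\mathcal M)$.*

*Proof.* Run $\mathcal A$ with a dictionary at each state. Whenever $\mathcal A$ uses a label at $s$ for the first time, in play or in its output, translate it permanently to the smallest label not yet used at $s$.

Condition on the past, including the underlying actions used so far. Any unused label at $s$ then refers to an underlying action that is uniform among those not yet used at $s$. Translation therefore leaves the joint law of the underlying trajectories and output policy unchanged. Since $\mathcal A$ is label-blind, the output value has the law of $V(\mathcal A,\mathcal M)$.

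If $s$ is visited $n(s)$ times, every label played or output there is at most $n(s)+1$. The counts $n(s)$ sum to $T$ in each layer, which gives (3). □

**Step 2: Evaluating all sparse policies.** We use the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1). Suppose a class of $\{0,1\}$-valued functions realizes at most $G$ patterns on any $2n$ points, and put $\kappa=(\ln G+\ln(8/\delta))/n$. With probability at least $1-\delta$, the mean $p$ and the $n$-sample mean $\hat p$ of every function satisfy $p-\hat p\le2\sqrt{p\kappa}$ and $\hat p-p\le2\sqrt{\hat p\kappa}$. Consequently,
$$|\hat p-p|\le2\sqrt{p\kappa}+4\kappa.\tag{5}$$

**Lemma A.2.** *Let $1\le k\le H$, and fix the actions in layers above $k$. With $O(H^3\ell^3TB^{k-1}\epsilon^{-2})$ episodes, one can estimate the values $V^\pi$ of all $\pi\in\Pi_k$ to within $\epsilon$, with probability at least $1-\delta$.*

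*Proof.* Let $J=\lfloor\log_2B\rfloor+1$. Partition $[B]^k$ into the sets
$$E_j=\{(a_1,\dots,a_k):2^j\le\min_ha_h<2^{j+1}\},\qquad0\le j<J.$$
Then $|E_j|\le k2^jB^{k-1}$. For each $j$, play $n$ episodes whose first $k$ actions are drawn in advance, uniformly from $E_j$. After an episode with return $R$, draw $\xi\sim\mathrm{Bernoulli}(R)$ and set
$$f_\pi=\xi\cdot\mathbf 1\{\pi(s_h)=a_h\text{ for all }h\le k\}.$$
Let $p_j(\pi)$ be the mean of $f_\pi$ in group $j$. Summing over trajectories gives
$$|E_j|\,p_j(\pi)=\mathbb E^\pi\big[R\,\mathbf 1\{(a_1,\dots,a_k)\in E_j\}\big].$$
Hence $V^\pi=\sum_j|E_j|p_j(\pi)$. We estimate it by replacing each $p_j(\pi)$ with its sample mean.

In group $j$, the function $f_\pi$ is determined by the list of pairs $(s,\pi(s))$ with $\pi(s)\ge\max\{2,2^j\}$. Indeed, if $j=0$ then every unlisted state has action 1. If $j\ge1$, the action at an unlisted state is too small to agree with a sequence in $E_j$.

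Each listed state contributes at least $2^{j-1}$ to (3). So the list has at most $D_j=2kT/2^j$ entries, and $D_j\ge1$. Any $2n$ episodes contain at most $2nk$ states in the first $k$ layers, so the class realizes at most $(2nkB+1)^{D_j}$ patterns on them.

Apply (5) to each group with failure probability $\delta/J$. Its parameter $\kappa_j$ satisfies
$$|E_j|\,\kappa_j\ \le\ \bar\kappa:=\frac{2k^2TB^{k-1}\ln(24nkBJ/\delta)}{n}.$$
By Cauchy–Schwarz and $V^\pi\le1$, the total error for every $\pi$ is at most
$$\sum_j\Big(2\sqrt{|E_j|p_j(\pi)\,\bar\kappa}+4\bar\kappa\Big)\le2\sqrt{J\bar\kappa}+4J\bar\kappa.$$
Take $n=\lceil Ck^3\ell^2TB^{k-1}\epsilon^{-2}\rceil$. We have $J=O(\ell)$, and the logarithm in $\bar\kappa$ is at most $\ln C+O(k\ell)$. A large absolute constant $C$ therefore gives $J\bar\kappa\le\epsilon^2/16$, so the error is at most $\epsilon$. The number of episodes is $Jn$. □

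This proves part (a). By Lemma A.1, the best policy of $\Pi_H$ in the shuffled MDP has value at least $v$ with probability at least $\Pr(V(\mathcal A,\mathcal M)\ge v)$. By Lemma A.2 with accuracy $\epsilon/2$, line 6 comes within $\epsilon$ of that policy with probability at least $1-\delta$.

For the rest of this appendix, $\mathcal M$ is binary-outcome.

**Step 3: One state in the last layer.** Such a state is a Bernoulli bandit with means $\mu_1,\dots,\mu_A$ and shuffled labels. Let $y(v;b)$ be the largest probability with which a procedure making at most $b$ pulls outputs an action of mean at least $v$. The procedure may know $v$ and the means, but not the shuffle.

We use two rules that know none of these.

- The **one-pull rule** pulls a uniform action and outputs it if the reward is 1. Otherwise it outputs an independent uniform action.
- The **elimination rule** $\mathsf E_b$, for an integer $b\ge1$, sets $k_n=\min\{A,\lfloor b/n\rfloor+1\}$. Initially all actions survive. In round $n=1,\dots,b$, it keeps the $k_n$ survivors with the most successes and pulls each once. It then outputs the survivor with the most successes. Ties are broken uniformly at random. It makes at most $b(2+\ln b)$ pulls.

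Let $f_i=\mathbf 1\{\mu_i\ge v\}$, let $\bar f$ be the average of the $f_i$, and let
$$c(v)=\frac1{2A^2}\sum_{i,j}(\mu_i-\mu_j)(f_i-f_j).$$
This is the covariance of $\mu_i$ and $f_i$ for uniform $i$. Every term in the sum is nonnegative.

**Lemma A.3.** *For every $v$:*

*(i) $\mathsf E_b$ outputs an action of mean at least $v$ with probability at least $y(v;b)$.*

*(ii) The one-pull rule does so with probability $\bar f+c(v)$, and $y(v;b)\le\bar f+2b^2c(v)$ for all $b\ge0$.*

*Proof of (i).* Take any $b$-pull procedure and any $L>b$. Extend the procedure by pulling its output until that action has $L$ pulls. For each $n\le L$, at most $k_n$ actions are then pulled $n$ or more times. Extend $\mathsf E_b$ to $L$ rounds as well, noting that $k_n=1$ for $n>b$.

Draw the rewards in advance as an $A\times L$ binary table, with one row per label. A row *passes through site* $z=(n,x)$, where $0\le n<L$, if its first $n$ entries sum to $x$. Let $r_z$ be the number of rows passing through $z$, and $u_z$ the number of these whose next entry is 1.

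Because the labels are shuffled, the probability of a table depends only on the multiset of its row sums. The counts $(r_z,u_z)_z$ determine this multiset. Given the counts, the table is therefore uniform among the tables having those counts.

Suppose a prefix of each row has been revealed, containing in total $r'_z$ steps out of $z$, of which $u'_z$ are successes. Filling in the table column by column shows that the number of completions with the given counts is
$$\prod_z\binom{r_z-r'_z}{u_z-u'_z}.$$
So the next pull of any action currently at $z$ succeeds with probability $(u_z-u'_z)/(r_z-r'_z)$. Equivalently, each site holds an independently shuffled deck of $r_z$ cards, of which $u_z$ are ones, and each pull draws the top card at the action's current site. Run the two procedures on identical copies of these decks.

For the arbitrary procedure, let $X_n(x)$ count the actions pulled at least $n$ times that have at least $x$ successes in their first $n$ pulls. Let $X_n^+(x)$ count those among them that are pulled again. Define $G_n$ and $G_n^+$ in the same way for $\mathsf E_b$.

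We show by induction that $X_n\le G_n$. Equality holds at $n=0$. Given the claim for $n$,
$$X_n^+(x)\le\min\{k_{n+1},X_n(x)\}\le\min\{k_{n+1},G_n(x)\}=G_n^+(x).$$
Let $U(j)$ be the number of ones among the top $j$ cards at $(n,x)$, padding the deck with zeros. Then $X_{n+1}(0)=X_n^+(0)$ and, for $x\ge0$,
$$X_{n+1}(x+1)=X_n^+(x+1)+U\big(X_n^+(x)-X_n^+(x+1)\big).$$
The same identities hold for $G$. Since $U$ has increments in $\{0,1\}$, the map $(i,j)\mapsto j+U(i-j)$ is nondecreasing in both arguments on $i\ge j$. This completes the induction.

Only the output of each procedure is pulled $L$ times. Thus the $L$-pull average of the output of $\mathsf E_b$ stochastically dominates that of the other output. As $L\to\infty$, these averages converge in probability to the means of the outputs, whose laws do not depend on $L$. Stochastic dominance passes to the limit.

*Proof of (ii).* With $i$ uniform, the one-pull rule succeeds with probability $\mathbb E[\mu_if_i]+(1-\mathbb E\mu_i)\bar f=\bar f+c(v)$.

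For a $b$-pull procedure, let $p_i$ be the probability that it outputs underlying action $i$, and let $N_i$ count its pulls of $i$. New underlying actions arrive in uniformly random order. So $i$ is pulled with probability at most $b/A$, and $\mathbb EN_i\le b^2/A$.

If we exchange $\mu_i$ and $\mu_j$, the probability of outputting $i$ becomes $p_j$. Couple the two runs with the same shuffle, seed and uniform variables for the rewards. They can separate only at a pull of $i$ or $j$, each time with probability $|\mu_i-\mu_j|$. Hence $|p_i-p_j|\le2b^2|\mu_i-\mu_j|/A$, and
$$\sum_ip_if_i-\bar f=\frac1{2A}\sum_{i,j}(p_i-p_j)(f_i-f_j)\le2b^2c(v).\qquad\square$$

**Step 4: Many states in the last layer.** Write $y_s$ for the function $y$ at state $s\in\mathcal S_H$. It is nonincreasing in $v$ and constant on each interval $(v_{i-1},v_i]$, where $v_1<v_2<\cdots$ are the distinct means at $s$. It equals 1 for $v\le v_1$ and 0 above the largest mean. So it has the form $\Pr(Y\ge v)$ for a random variable $Y$ supported on those means.

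**Lemma A.4.** *Suppose a randomized procedure interleaves pulls at the independently shuffled states of $\mathcal S_H$, makes at most $b_s$ pulls at $s$, and outputs one action at each state. Let $Y'_s$ be the mean of its output at $s$. Let $Y_s$ be independent variables with $\Pr(Y_s\ge v)=y_s(v;b_s)$. Then $\mathbb Eg(Y')\le\mathbb Eg(Y)$ for every coordinatewise nondecreasing $g$.*

*Proof.* Fix the procedure's seed. Given the history, the shuffles at different states are independent, and the law of each depends only on the history at its own state.

Let $W_s(v)$ be the largest conditional probability of ending with an action of mean at least $v$ at $s$, using the remaining budget there. As above, $W_s$ describes a law on the means at $s$. Let $\Phi$ be the expectation of $g$ under the product of these laws. Initially $\Phi=\mathbb Eg(Y)$.

Hold the other states fixed. Summation by parts gives $\Phi=c_1+\sum_{i\ge2}c_iW_s(v_i)$, where $c_i\ge0$ for $i\ge2$ because $g$ is nondecreasing. A pull at $s$ changes only $W_s$. It cannot increase any $W_s(v)$ in conditional expectation, because $W_s(v)$ is a maximum over continuations. Hence $\Phi$ is a supermartingale.

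Given the final history, the variables $Y'_s$ are independent and satisfy $\Pr(Y'_s\ge v\mid\text{history})\le W_s(v)$. The conditional expectation of $g(Y')$ is therefore at most the final value of $\Phi$. Taking expectations proves the lemma. □

**Step 5: Bounding the tuned agent by independent budgets.** From now on, condition on the shuffles in layers $1,\dots,H-1$. Let $d^\pi$ be the law of $s_H$ under $\pi$. For $x\in[0,1]^{\mathcal S_H}$, define the nondecreasing function
$$\Psi(x)=\max_{\pi\in\Pi_{H-1}}\sum_sd^\pi(s)\,x_s.$$
When $H=1$, the set $\Pi_0$ contains only the empty policy. If $Y'_s$ is the mean of the output action of $\mathcal A'$ at $s$, then its output value is at most $\Psi(Y')$.

Let $q$ be the law of $s_H$ when the first $H-1$ labels are independent and uniform on $[B]$. Any behavior confined to $[B]$ reaches $s$ with probability at most $B^{H-1}q(s)$. Put
$$\Lambda=8B^{H-1}\big(T+\ln(4/\delta)\big),\qquad\lambda_s=\Lambda q(s).$$
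Independently draw $Z_1,Z_2,\ldots\sim q$ and $K\sim\mathrm{Poisson}(\Lambda)$. The counts $\nu_s=|\{i\le K:Z_i=s\}|$ are independent Poisson variables with means $\lambda_s$.

Generate the run of $\mathcal A'$ as follows. At the start of an episode, let $d$ be the law of its last state given the agent's seed and past. Read unused terms $Z_i$ until one is accepted, accepting $Z_i$ with probability $d(Z_i)/(B^{H-1}q(Z_i))$. Draw the first $H-1$ steps from their conditional law given that $s_H$ is the accepted state. Then let $\mathcal A'$ choose its last action, and pull it. This is exact rejection sampling.

Each term is accepted with conditional probability $B^{1-H}$, and $K$ is independent of the run. We use the Poisson bound $\Pr(\mathrm{Poisson}(x)<x/2)\le e^{-x/8}$ with $x=\Lambda B^{1-H}$. It shows that the $T$-th acceptance occurs by index $K$, except with probability $\delta/4$. On this event, each state $s$ receives at most $b_s=\min\{\nu_s,T\}$ pulls.

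Now condition on $K$ and all the $Z_i$, which are independent of the last-layer shuffles and rewards. Stop the simulation, with an arbitrary output, if it is about to exceed a budget $b_s$. Lemma A.4 applies with $g=\mathbf 1\{\Psi\ge v\}$. Averaging over the independent counts gives
$$\Pr(\mathcal A'\text{ outputs value}\ge v)\le\Pr(\Psi(Y)\ge v)+\delta/4,\tag{6}$$
where the $Y_s$ are now independent with $\Pr(Y_s\ge v)=\mathbb E\,y_s(v;b_s)$.

**Step 6: The last layer of Algorithm 1.** Set
$$u=\ln(64\Lambda/\delta),\qquad L_0=5(2+\ln2T),\qquad\rho=20uL_0.$$
Line 4 plays $\mathrm{Poisson}(\rho\Lambda)$ episodes. The routine at each state initially recommends a uniform action. Over successive visits it runs the one-pull rule and then $\mathsf E_1,\mathsf E_2,\mathsf E_4,\dots$, each from scratch. It recommends the output of the last rule to finish.

Let $\widehat Y_s$ be the mean of the final recommendation at $s$. The visit counts are independent Poisson variables with means $\rho\lambda_s$, and they are independent of the rewards. So the $\widehat Y_s$ are independent. Each rule has a fixed length, so the visit count alone determines which rule supplies the recommendation.

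*Rare states: $\lambda_s\le1/8$.* Lemma A.3(ii) gives
$$\Pr(Y_s\ge v)\le\bar f+2\,\mathbb E[\nu_s^2]\,c(v)\le\bar f+4\lambda_sc(v).$$
By Lemma A.3(i), after any positive number of visits the routine is at least as good as the one-pull rule. Since $\rho\ge8$ and $1-e^{-x}\ge x/2$ on $[0,1]$,
$$\Pr(\widehat Y_s\ge v)\ge\bar f+(1-e^{-8\lambda_s})c(v)\ge\bar f+4\lambda_sc(v).$$
This holds for every $v$, so we can couple the variables with $\widehat Y_s\ge Y_s$.

*Frequent states: $\lambda_s>1/8$.* Let $b=\min\{T,2\lambda_s+u\}$, so that $1\le b\le10u\lambda_s$. Markov's inequality applied to $e^{\nu_s}$ gives $\Pr(b_s>b)\le e^{-u}$.

The routine finishes a rule $\mathsf E_{b'}$ with $b\le b'<2b$ within $1+4b(2+\ln2T)$ visits. This number is at most $L_0b\le\rho\lambda_s/2$. The state receives that many visits except with probability $e^{-\rho\lambda_s/8}\le e^{-u}$.

When neither exception occurs, Lemma A.3(i) orders the conditional laws of $\widehat Y_s$ and $Y_s$ given the counts. So we can couple them with $\Pr(\widehat Y_s<Y_s)\le2e^{-u}$.

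Use these couplings independently across states. There are at most $8\Lambda$ frequent states, and $16\Lambda e^{-u}=\delta/4$. Therefore
$$\Pr(\Psi(\widehat Y)\ge v)\ge\Pr(\Psi(Y)\ge v)-\delta/4.\tag{7}$$

**Step 7: Conclusion.** Apply Lemma A.2 with $k=H-1$, accuracy $\epsilon/2$ and failure probability $\delta/4$. Except on that failure event, line 6 returns a policy of value at least $\Psi(\widehat Y)-\epsilon$. For $H=1$, no evaluation is needed.

To make the budget deterministic, abort with an arbitrary output if the Poisson draw in line 4 exceeds $2\rho\Lambda$. This has probability at most $e^{-\rho\Lambda/3}\le\delta/4$. Combining these two losses with (6) and (7), and averaging over the shuffles, proves $(\epsilon,\delta)$-matching.

Finally, $u=O(H\ell)$, so line 4 uses at most $2\rho\Lambda=O(H\ell^3TB^{H-1})$ episodes. Adding the budget of Lemma A.2 proves part (b). □

## B PROOF OF THEOREM 3.6

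**Step 1: The MDPs.** Partition $[m]$ into blocks $I_1,\dots,I_{H-1}$, possibly empty, of size at most $\lceil m/(H-1)\rceil$. A state in layer $h$ is a bit string indexed by $I_1\cup\dots\cup I_{h-1}$. For $h<H$, fix a surjection from $[A]$ onto $\{0,1\}^{I_h}$. Each action appends its image to the current string. Thus $\mathcal S_H=\{0,1\}^m$.

Let $\gamma=1/(6m)$. At each $w\in\mathcal S_H$, divide the actions into $2m$ equal groups. For $i\in[m]$, give groups $2i-1$ and $2i$ the means
$$(3i-2-w_i)\gamma\qquad\text{and}\qquad(3i-2+w_i)\gamma.$$
These means are nondecreasing in the group index and lie in $[0,1/2)$. Call this MDP $\mathcal M_0$. The class consists of the $2^mA$ MDPs $\mathcal M_{w,a}$ obtained by raising the single mean $\mu(w,a)$ to 1.

**Step 2: The agents.** Let $r=\lceil C\ln(HA)\rceil$ for a large absolute constant $C$, and put $n_1=32m^2r$ and $n_2=162m^4r$. Hyperparameter $\theta_i$ selects the quantile level
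$$\alpha_i=\frac{4i-3+2\theta_i}{4m},$$
which is the center of group $2i-1+\theta_i$.

The agent $\mathcal A_\theta$ commits to its actions one layer at a time. At layer $h<H$, it scores each action as follows.

1. Extend the committed path by that action, and then by an arbitrary fixed continuation to a state of $\mathcal S_H$.
2. At that state, sample $n_1$ actions uniformly with replacement, and estimate the mean of each from $n_2$ episodes.
3. Sum the empirical $\alpha_i$-quantiles of these estimates over $i\in I_h$.

It commits to an action with the highest score. At layer $H$, it pulls every action $r$ times and selects one with the most successes. It outputs a policy that follows the chosen path.

This uses $(H-1)An_1n_2+Ar=O(HAm^6\ln^2(HA))$ episodes. On MDPs that are not relabelings of those above, its behavior may be completed arbitrarily within this budget. The analysis below holds for every relabeling, so symmetrizing the agent preserves its guarantee and makes it label-blind.

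**Step 3: The right configuration succeeds.** Run $\mathcal A_\theta$ on $\mathcal M_{\theta,a}$. At a state $w$, the mean assigned in $\mathcal M_0$ to group $2i-1+\theta_i$ is
$$x_i(w)=\big(3i-2+\theta_i-\mathbf 1\{w_i\ne\theta_i\}\big)\gamma.\tag{8}$$
In $\mathcal M_0$, the distribution function of the means at $w$ is at least $\alpha_i+1/(4m)$ at $x_i(w)$. It is at most $\alpha_i-1/(4m)$ below $x_i(w)$. Raising one mean changes this function by at most $1/A\le1/(16m)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function from $n_1$ samples has uniform error above $t$ with probability at most $2e^{-2n_1t^2}$. Take $t=1/(8m)$. Except with probability $2e^{-r}$, the $\alpha_i$-quantile of the true means of the sampled actions is exactly $x_i(w)$, for every $i$.

By Hoeffding's inequality, all $n_1$ estimates have error at most $\gamma/(3m)$, except with probability $2n_1e^{-r}$. Each quantile then moves by at most $\gamma/(3m)$, so the score is within $\gamma/3$ of $\sum_{i\in I_h}x_i(w)$.

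By (8), actions that append the bits $(\theta_i)_{i\in I_h}$ maximize this sum, and every other action falls short by at least $\gamma$. When all scores are accurate, the agent therefore reaches the state $\theta$. There, action $a$ succeeds on all $r$ pulls, and each other action does so with probability at most $2^{-r}$. The total failure probability is at most
$$HA(2+2n_1)e^{-r}+A2^{-r}.$$
Since $m\le A$, this is at most $0.1$ for large $C$. This proves (a).

**Step 4: Every other family pays.** Take any $N$-episode agent, and couple its runs on $\mathcal M_0$ and $\mathcal M_{w,a}$ so that they agree until $(w,a)$ is played. A policy has value above $1/2$ on $\mathcal M_{w,a}$ only if its path ends in $(w,a)$.

Success on $\mathcal M_{w,a}$ therefore requires that the run on $\mathcal M_0$ either plays $(w,a)$ or outputs a policy ending there. Each run on $\mathcal M_0$ does this for at most $N+1$ pairs. Hence
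$$\sum_{w,a}\Pr(\text{success on }\mathcal M_{w,a})\le N+1.$$
Sum this over the agents in $\Theta'$. By assumption, each of the $2^mA$ instances contributes at least $1/2$, which gives (4). □

## C PROOF OF COROLLARY 3.7

Apply Theorem 3.6 with $H=m+1$ and $A=16m$. Replace each choice among $A$ actions by a binary tree of depth $\log_2A$. The horizon becomes $O(m\log m)$.

A relabeling of the new MDP permutes the $A$ paths through each tree. So the agents of Appendix B keep their guarantee when they treat these paths as actions, and we symmetrize them again. Conversely, an agent for the new MDPs gives an agent for the old ones with the same number of episodes. By (4), $N\ge8m2^m-1\ge2^m$. □

## D PROOF OF THEOREM 3.4

**Step 1: Upper bounds.** Use Theorem 3.5 with $\delta=1/T$. Since $B\le T+1$ and $\epsilon^{-2}\le T$, the cost is $\widetilde O(T^{H-1})$ for binary outcomes and $\widetilde O(T^{H-1}\epsilon^{-2})$ in general.

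The bound $\widetilde O(M)$ is needed only when $M\le T^H$. Run each agent once, evaluate each output on $\lceil2\epsilon^{-2}\ln(2MT)\rceil$ fresh episodes, and return the empirical best. By Hoeffding's inequality, the result is within $\epsilon$ of every output with probability at least $1-1/T$. This takes $\widetilde O(MT)$ episodes.

**Step 2: The lower bound in (1).** The cases $H=1$ and $M=1$ hold because the cost is at least 1 by definition. Otherwise, set
$$A_0=\lfloor T/\ln^9T\rfloor,\qquad m=\min\big\{\lfloor\log_2M\rfloor,\ (H-1)\lfloor\log_2A_0\rfloor\big\}.$$
Let $A$ be the least multiple of $16m$ that is at least $A_0$. For large $T$ we have $A\le2A_0$, and the $2^m\le M$ agents of Theorem 3.6 use at most $T$ episodes each.

An agent that matches them reaches value at least $1-\epsilon>1/2$ on every instance, with probability at least $0.9-1/T\ge1/2$. By (4), it needs at least $2^{m-1}A_0-1$ episodes. Since $2^m\ge\min\{M/2,(A_0/2)^{H-1}\}$, this proves (1).

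**Step 3: The lower bound in (2).** Put
$$A=\Big\lfloor\frac T{4H}\Big\rfloor,\qquad r=\lceil\epsilon^{-2}\ln(10T)\rceil,\qquad k=\max\Big\{1,\min\Big\{A,\Big\lfloor\frac T{2r}\Big\rfloor\Big\}\Big\},$$
and let $n=\min\{Mk,A^H\}$. For large $T$, the inequality $n<10$ implies $M<10$, and then the claim holds because the cost is at least 1. So assume $n\ge10$.

Take a deterministic $A$-ary tree whose leaves are the action sequences $x\in[A]^H$. Give the leaves distinct tags $\tau_x\in[0,\epsilon/2]$. In the null MDP, leaf $x$ pays $\tau_x+\xi/2$, where $\xi\sim\mathrm{Bernoulli}(1/2)$. The reward reveals both $x$ and $\xi$.

The first $n$ leaves in lexicographic order are *candidates*. For a candidate $x$, obtain $\mathcal M_x$ by raising its Bernoulli parameter to $1/2+4\epsilon$. That leaf then has value at least $1/4+2\epsilon$, and every other leaf has value at most $1/4+\epsilon/2$.

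Divide the candidates into at most $M$ consecutive blocks of size at most $k$, and assign one agent to each block. A block meets at most two last-layer states. Under any relabeling, the agent can locate such a state and identify its leaves in $HA$ episodes, by trying each action once at each step of the path and reading the tags. This takes at most $T/2$ episodes in total.

If $k=1$, the agent outputs the path to its leaf. Otherwise, it plays each leaf of its block $r$ times, using at most $T/2$ further episodes, and selects the leaf with the largest sum of $\xi$. On $\mathcal M_x$, the agent whose block contains $x$ fails with probability at most $ke^{-16r\epsilon^2}\le0.1$, by Hoeffding's inequality. Symmetrize these agents.

For $T\ge10$, an agent that matches all of them must select $x$ on $\mathcal M_x$ with probability at least $0.8$. Suppose it uses $N$ episodes, and run it on the null MDP. By Markov's inequality, some candidate $x$ is both selected with probability at most $3/n$ and played at most $3N/n$ times in expectation.

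For $\epsilon\le1/16$, the KL divergence from $\mathrm{Bernoulli}(1/2)$ to $\mathrm{Bernoulli}(1/2+4\epsilon)$ is $-\frac12\ln(1-64\epsilon^2)\le64\epsilon^2$. The chain rule and Pinsker's inequality give
$$0.8\le\frac3n+\sqrt{\frac{96N\epsilon^2}{n}},\qquad\text{so}\qquad N\ge\frac n{384\epsilon^2}.$$
Finally, $k\ge\min\{A,T/(4r)\}$, so $k\epsilon^{-2}=\Omega(T/(H\ln T))$. Hence $N/T=\widetilde\Omega(\min\{M,T^{H-1}\epsilon^{-2}\})$. □

## E SCOPE AND LIMITATIONS

The upper bounds use invariance under a separate action permutation at each state. Agents that generalize across states, including typical deep RL agents, lack this invariance, so the ceilings in (1) and (2) are not claimed for them. The lower bounds hold for any larger class of agents.

The lower bounds are worst-case statements. They use purpose-built agents and many states, and they do not show that a particular algorithm such as PPO incurs the full cost. Theorem 3.4 is tight for fixed $H$ when the number of actions may grow with $T$. We do not claim tightness for a fixed small action set or a growing horizon.

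All results concern the final policy rather than regret during learning. They count episodes, and we do not give an efficient way to search $\Pi_k$ in line 6 of Algorithm 1.
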